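# LEARNING AND TRACKING DECENTRALIZED POWER ALLOCATIONS IN INDEPENDENTLY FADING SINR NETWORKS FROM POLYLOGARITHMICALLY MANY SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study ergodic resource allocation for $m$ transmitters, each of which picks one of $q$ power levels after seeing only its own outgoing channel gains. The gains are independent across transmitters, and their distributions are otherwise arbitrary and unknown. For capped Shannon rates with all-to-all interference, $O(\epsilon^{-2}\log^6(mq/\epsilon))$ independent samples per transmitter suffice to learn time-shared local policies that support a globally optimal operating point, with expected additive error $\epsilon$ in the worst ergodic constraint. The method solves an empirical problem, which may be computationally hard, and converts the solution into policies with one priced best response per fresh sample.

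More generally, let each bounded performance measure depend arbitrarily on $\tau\ge2$ nodes and be Lipschitz, with a fixed constant, in the logarithm of the noise plus interference from the others. The minimax error with $N$ samples is then $\min\{1,\tau^{3/4}\log q/\sqrt N\}$. If log-densities drift by at most a known $\Delta$ per epoch and $2n$ samples arrive per epoch, the long-run minimax tracking error is $\min\{1,\tau^{3/4}\log q/\sqrt n,(\tau^2\Delta\log^2q/n)^{1/3}\}$. Both rates hold up to logarithmic factors, and the network size enters only through those factors.

***Index Terms*—** wireless communications, resource allocation, local channel state information, statistical accuracy, non-stationary channel

## 1. INTRODUCTION

A transmitter in a large wireless network usually has to choose its power from local channel measurements. Such policies have been designed through Lagrangian methods [1, 2] and by training neural networks [3]. When fading statistics are unknown and change over time, a basic question is how many samples are needed. If that number grows quickly with the network, the statistics will change before a policy can be learned.

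Eisen, Gatsis, Pappas and Ribeiro [4] treat the dual problem as empirical risk minimization and track it with one Newton step per epoch. They take the statistical accuracy $V_N$ as given, prove a guarantee for the dual objective, and leave open the accuracy of a window of past samples. Their policies are written in the local form $p^i(h^i)$. With interference, however, the Lagrangian of a local policy cannot be maximized one sample at a time. Its maximization is a team decision problem [5], and the dual function is no longer an average of per-sample losses.

The closest statistical results concern subsampling of dense constraint satisfaction problems and free games [6, 7]. For payoffs with a fixed number of arguments and a fixed alphabet, $\Theta(\epsilon^{-2})$ samples determine the optimal value [8, 9]. For $k$ arguments, [10] gives $\tilde O(k^{12}\epsilon^{-6}\log^2q)$. These results treat a single objective, and a rate in an interference network has $k=m$ arguments. Many constraints can be handled when resource use is additive [11, 12], but link rates do not have that form.

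Here we show that, for independently fading nodes coupled through the signal to interference plus noise ratio (SINR), the number of samples needed is polylogarithmic in $m$. The guarantee concerns the learned policies and all their constraints at once. It requires no parametrization, concavity or strict feasibility. Section 2 formulates the empirical problem, and Section 3 gives a method that turns any empirical allocation into local policies. Section 4 bounds its accuracy for stationary and drifting channels, allowing each performance measure to depend arbitrarily on $\tau$ nodes. Section 5 shows that the resulting rates are optimal up to logarithmic factors when the Lipschitz constant of the interference model is fixed.

## 2. DECENTRALIZED RESOURCE ALLOCATION AS EMPIRICAL RISK MINIMIZATION

Write $[m]=\{1,\dots,m\}$, and let $m,q\ge2$. Node $i\in[m]$ observes a state $h^i$ with unknown law $\mathcal H_i$ on an arbitrary measurable space. It then selects a power index $p^i\in[q]$. Put $z^i=(h^i,p^i)$. A known measurable function $\mathbf F(z^1,\dots,z^m)\in[0,1]^d$ lists the instantaneous performance measures. For probability measures $\nu_1,\dots,\nu_m$ on state-power pairs, define

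$$\mathbf J(\nu):=\int\mathbf F\,d(\nu_1\otimes\cdots\otimes\nu_m).$$

A *local policy* $\pi$ gives each node a rule for drawing $p^i$ from $h^i$ with private randomness. A *schedule* $\Pi$ shares time among finitely many local policies. Their expected performances are denoted $\mathbf J(\mathcal H,\pi)$ and $\mathbf J(\mathcal H,\Pi)$. For continuous $C$ and $G$, the allocation problem is

$$C^*:=\max_{\Pi,\ \mathbf y\in[0,1]^d}C(\mathbf y)\quad\text{s.t.}\quad\mathbf y\le\mathbf J(\mathcal H,\Pi),\quad G(\mathbf y)\ge0.\tag{1}$$

We assume that (1) has an optimal solution. The error of a schedule is the amount by which the ergodic constraints must be relaxed for it to support an optimal operating point:

$$\operatorname{gap}(\Pi):=\min\{\epsilon\ge0:\ \exists\,\mathbf y\in[0,1]^d,\ C(\mathbf y)\ge C^*,\ G(\mathbf y)\ge0,\ \mathbf y\le\mathbf J(\mathcal H,\Pi)+\epsilon\mathbf 1\}.\tag{2}$$

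The gap is at most 1. For $d=1$, $C(y)=y$ and $G=0$, it is the usual suboptimality.

In the main example, $h^i=(h^i_r)_{r\in[m]}$ lists the gains from transmitter $i$ to all receivers. Identify the indices with power levels in $[0,p_{\max}]$, fix a rate cap $R\ge1$, and take the $d=2m$ measures

$$F_r=\min\Big\{1,\frac1R\log\Big(1+\frac{h^r_rp^r}{1+\sum_{j\ne r}h^j_rp^j}\Big)\Big\},\qquad F_{m+r}=1-\frac{p^r}{p_{\max}}.\tag{3}$$

Rate requirements and average power budgets are then expressed through $G$.

Suppose that node $i$ has samples $h_{i1},\dots,h_{iN}$. We call $(i,l)$ a *slot*. A *plan* $\mathbf p\in[q]^{m\times N}$ assigns a power to every slot. Its empirical performance is

$$\hat{\mathbf J}(\mathbf p):=\mathbf J(\nu),\qquad\nu_i=\frac1N\sum_{l=1}^N\delta_{(h_{il},p_{il})}.\tag{4}$$

For a price vector $\mu$ in the probability simplex, the channel-dependent part of the dual function and its empirical counterpart are

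$$L(\mu):=\sup_\pi\mu^T\mathbf J(\mathcal H,\pi),\qquad\hat L(\mu):=\max_{\mathbf p}\mu^T\hat{\mathbf J}(\mathbf p).$$

The empirical version of (1), with slack $\epsilon_0$ and a distribution $\omega$ over plans, is

$$\max_{\omega,\ \mathbf y\in[0,1]^d}C(\mathbf y)\quad\text{s.t.}\quad\mathbf y\le\sum_{\mathbf p}\omega(\mathbf p)\hat{\mathbf J}(\mathbf p)+\epsilon_0\mathbf 1,\quad G(\mathbf y)\ge0.\tag{5}$$

By Carathéodory's theorem, $d+1$ plans suffice. Maximizers are chosen measurably throughout.

A plan has one free decision per sample and prescribes nothing at unseen states. The difficulty is to show that its empirical performance can nevertheless be realized on the true channel.

**Remark 1** Formula (4) presumes independence across nodes, and some such condition is necessary. Let $h^2$ be uniform on $[K]$, let $h^1=\theta(h^2)$ for an unknown uniformly random map $\theta:[K]\to[2]$, and let $F=\mathbb 1\{p^2=h^1\}$. The optimal value is 1. At an unseen state any learner succeeds with probability at most $1/2$, so its expected gap after $N$ samples is at least $(1-N/K)/2$.

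## 3. BEST RESPONSE LEARNING METHOD

We use a second batch of samples $\tilde h_{il}$ and replace the planned samples by these, one at a time. Before each replacement, the node commits to a rule defined at every state. Prices steer these rules toward the performance measures that have fallen behind the plan.

Append a coordinate $F_0\equiv0$ and let $r$ range over $0,\dots,d$. This makes every maximum over $r$ of a performance difference nonnegative. Given $\nu$, prices $\mu$ and $\eta\in[0,1/2]$, define

$$\Phi_{ir}(z):=J_r(\delta_z,\nu_{-i})-J_r(\nu),\qquad\Psi_i(z):=\sum_r\mu_r\big[\Phi_{ir}(z)-2\eta\,\Phi_{ir}(z)^2\big].\tag{6}$$

Here $(\delta_z,\nu_{-i})$ is $\nu$ with $\nu_i$ replaced by $\delta_z$. Thus $\Phi_{ir}(z)$ is the effect on measure $r$ of fixing node $i$ at $z$. The score $\Psi_i\in[-2,1]$ prices these effects and penalizes large ones.

**Algorithm 1** Learning via Priced Best Responses

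1. **Input:** two batches $(h_{il})$, $(\tilde h_{il})$ and a plan $\mathbf p$.
2. Form $\nu$ by (4). Set $\mathbf y=\hat{\mathbf J}(\mathbf p)$ and $\eta=1/(2\sqrt N)$.
3. **for** each slot $(i,l)$, in a uniformly random order, **do**
4. &emsp; Set $\mu_r\propto\exp\big(\eta N(y_r-J_r(\nu))\big)$, with $\sum_r\mu_r=1$.
5. &emsp; Store the rule $a_{il}(h)=\operatorname{argmax}_{p\in[q]}\Psi_i(h,p)$, breaking ties by the least index.
6. &emsp; In $\nu_i$, replace the atom of slot $(i,l)$ by $(\tilde h_{il},a_{il}(\tilde h_{il}))$.
7. **end for**
8. **Output:** the policy $\pi$ in which node $i$ draws $l$ uniformly from $[N]$ and uses $a_{il}(h^i)$.

Training pools the samples, while execution needs only the local state. The input plan need not be optimal and may come from any solver. Exponential prices and one-at-a-time replacement are used for additive problems in [11], and a greedy pass in random order is used for dense problems in [13].

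## 4. CONVERGENCE ANALYSIS

The analysis rests on two assumptions. A third is needed only for tracking.

**Assumption 1** *The states of different nodes are independent. All samples are independent, and $h_{il}$ and $\tilde h_{il}$ have the same law $\mathcal H_{il}$.*

**Assumption 2** *There are $\tau\ge1$ and $\Lambda\ge0$ such that each performance measure has the form*

$$F_r(z)=g_r\Big((z^j)_{j\in S_r},\ \log\Big(1+\sum_{j\notin S_r}I_{jr}(z^j)\Big)\Big),\qquad|S_r|\le\tau.\tag{7}$$

*The functions $I_{jr}$ and $g_r$ are measurable, with values in $[0,\infty)$ and $[0,1]$, and $g_r$ is $\Lambda$-Lipschitz in its last argument.*

**Assumption 3** *The laws $\mathcal H_i^k$ at successive epochs satisfy $e^{-\Delta}\mathcal H_i^k\le\mathcal H_i^{k+1}\le e^{\Delta}\mathcal H_i^k$ for all $i$ and $k$, where $\Delta$ is known.*

Assumption 1 permits any dependence among the gains of one transmitter. Model (3) satisfies Assumption 2 with $\tau=\Lambda=1$. Every measurable $\mathbf F$ with values in $[0,1]^d$ satisfies it with $\tau=m$ and $\Lambda=0$. Assumption 3 lets all nodes drift at once.

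Below, $c$ denotes positive absolute constants that may change between occurrences. Set

$$A=\sqrt\tau+\Lambda,\quad B=\tau+\Lambda,\quad\kappa=\log(2mN),\quad\ell=\log\big(2dqmN(1+\Lambda)\big),\quad\epsilon_N=\ell\sqrt{AB/N}.$$

We suppose $\epsilon_N\le1$, since the theorems are otherwise trivial. The lemmas use Assumptions 1 and 2.

The argument has three steps. We first approximate the scores from below by functions with short descriptions. We then show that best responses at fresh states score almost as well as the planned decisions. Finally, we follow the algorithm through its pass.

Fix $\nu$ and $r$, and write $S=S_r$. We construct a random estimate $X_i$ of $\Phi_{ir}$ for all nodes simultaneously. Draw independent $\alpha_j,\alpha'_j\sim\nu_j$ and put

$$\hat\nu_j=\tfrac12(\delta_{\alpha_j}+\delta_{\alpha'_j}),\qquad T=1+\sum_{j\notin S}I_{jr}(\alpha_j).$$

For $i\in S$, define

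$$X_i(z)=\int g_r(\cdot,\log T)\ d\Big[(\delta_z-\hat\nu_i)\otimes\bigotimes_{j\in S\setminus\{i\}}\hat\nu_j\Big].\tag{8}$$

For $i\notin S$, put $T_i=T-I_{ir}(\alpha_i)$ and $w_i=\min\{1,\Lambda\log(T/T_i)\}$. Let $\rho_i$ be the least positive multiple of $1/m$ that is at least $w_i$, and draw $\xi_i\sim\operatorname{Bernoulli}(\rho_i)$. With $\gamma(t)=g_r((\alpha_j)_{j\in S},\log t)$ and $x=I_{ir}(z)$, define

$$X_i(z)=\gamma(T+x)-\gamma(T)+\frac{\xi_i}{\rho_i}\big[\gamma(T_i+x)-\gamma(T+x)\big].\tag{9}$$

This estimate records the total interference, but only a few individual interferers.

**Lemma 1** *We have $\mathbb EX_i(z)=\Phi_{ir}(z)$, $|X_i(z)|\le2$ and $\mathbb E\sum_{i\notin S}\xi_i\le2+2\Lambda$. Moreover,*

$$\sum_i\int\mathbb EX_i^2\,d\nu_i\le8A,\qquad\sum_i\int|\Phi_{ir}|\,d\nu_i\le4A,\qquad\sum_i\int\Phi_{ir}^2\,d\nu_i\le\frac14.\tag{10}$$

*Proof.* Unbiasedness follows from independence in (8) and from averaging over $\xi_i$ in (9). The functions $\Phi_{ir}(z^i)$ are projections of $F_r-J_r(\nu)$ onto mutually orthogonal subspaces. Since $F_r$ has variance at most $1/4$, the last inequality in (10) follows.

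For $i\in S$ we have $|X_i|\le1$. Condition on $T$ and take the orthogonal Hoeffding decomposition $g_r(\cdot,\log T)=\sum_{U\subseteq S}g_U$ under $\bigotimes_{j\in S}\nu_j$ [14]. Here $g_U$ depends only on the coordinates in $U$ and has mean zero in each of them.

Terms with $i\notin U$ vanish in (8). The others remain orthogonal when $z\sim\nu_i$ is drawn independently. Integration against $\hat\nu_j$ multiplies the second moment by $1/2$ for each $j\in U\setminus\{i\}$. Integration against $\delta_z-\hat\nu_i$ multiplies it by $3/2$. Hence

$$\sum_{i\in S}\int\mathbb E[X_i^2\mid T]\,d\nu_i=\frac32\sum_{U\ne\emptyset}|U|\,2^{1-|U|}\|g_U\|_2^2\le1.$$

By Cauchy–Schwarz, $\sum_{i\in S}\int\mathbb E|X_i|\,d\nu_i\le\sqrt\tau$.

At most one $i\notin S$ has $I_{ir}(\alpha_i)>T/2$. For the others, $\log(T/T_i)\le2I_{ir}(\alpha_i)/T$. Thus $\sum w_i\le1+2\Lambda$ and $\sum\rho_i\le2+2\Lambda$. The bracket in (9) has absolute value at most $w_i\le\rho_i$, so

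$$|X_i(z)|\le\min\{1,\Lambda\log(1+x/T_i)\}+\xi_i\le2.$$

When $z\sim\nu_i$, the first summand has the law of $w_i$. Therefore $\sum_{i\notin S}\int\mathbb E|X_i|\,d\nu_i\le3+4\Lambda$, and the corresponding sum of second moments is at most twice this. Adding the two groups of nodes proves (10). ∎

Now fix sets $Z_i$ of at most $2Nq$ state-power pairs. Let $Z$ be their disjoint union, and regard $X$ and $\Psi$ as functions on $Z$. The next proof combines Maurey's sampling method [15] with an empirical Bernstein lower confidence bound [16].

**Lemma 2** *Fix $\eta\in[0,1/2]$ and $1/(2mN)\le\lambda\le4$. There is a family $\mathcal B_\lambda$ of functions on $Z$, with $\log|\mathcal B_\lambda|\le cB\ell^2/\lambda$, that has the following property. For all prices $\mu$ and all $\nu_i$ supported on $Z_i$, some $b\in\mathcal B_\lambda$ and some $e:Z\to[0,\infty)$ satisfy*

$$\Psi-e-\lambda\le b\le\Psi\ \text{ on }Z,\qquad\sum_i\int e^2\,d\nu_i\le cA\lambda.\tag{11}$$

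*Proof.* Draw $r\sim\mu$. Given $r$, draw independent copies $X,X'$ of the estimate, and put $Y=X-2\eta XX'$. Then $\mathbb EY=\Psi$ and $|Y|\le3|X|\le6$. With $s(z)^2=\mathbb EY(z)^2$, Lemma 1 gives $\sum_i\int s^2\,d\nu_i\le cA$.

The function $X$ is determined by the following data:

- the index $r$ and the pairs $\alpha_j,\alpha'_j$ for $j\in S_r$;
- the number $\log T$;
- the triples $(i,\rho_i,\log T_i)$ for which $\xi_i=1$.

Put $\beta=\lambda/8$, and round the logarithms down to multiples of $\zeta=\beta/(cm(1+\Lambda))$. This changes $X$ by at most $4m\Lambda\zeta$, so it changes $Y$ by at most $\beta$ if $c$ is large.

Each of $T$ and $T_i$ is a sum of at most $m+1$ numbers from the fixed set $\{1\}\cup\{I_{jr}(z):j\notin S_r,\ z\in Z_j\}$. Its logarithm is within $\log(m+1)$ of that of its largest term. A rounded logarithm therefore has at most $e^{c\ell}$ possible values. Consequently the rounded $Y$ is described by a string of expected length at most $cB$, over an alphabet of size $e^{c\ell}$. The decoding does not depend on $\nu$ or $\mu$.

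Take $K=\lceil c\ell/\beta\rceil$ independent copies of $Y$. Let $\bar Y$ be their mean and $\hat s$ their root mean square. Apply Bernstein's inequality to $Y(z)$ and to $Y(z)^2$, whose variance is at most $36s(z)^2$. A union bound shows that, with probability greater than $1/2$,

$$|\bar Y-\Psi|\le s\sqrt\beta+\beta,\qquad|\hat s^2-s^2|\le\tfrac12s\sqrt\beta+\tfrac14\beta\qquad\text{on }Z.$$

The second inequality implies $|\hat s-s|\le\sqrt\beta$. By Markov's inequality, the strings have total length at most $cBK$ with probability at least $1/2$. Fix an outcome for which both events occur.

Recompute $\bar Y$ and $\hat s$ from the rounded copies. Then $|\bar Y-\Psi|\le s\sqrt\beta+2\beta$ and $|\hat s-s|\le2\sqrt\beta$. Thus

$$b=\bar Y-\hat s\sqrt\beta-4\beta$$

satisfies (11) with $e=2s\sqrt\beta$. Let $\mathcal B_\lambda$ contain the functions $b$ decoded from all strings of length at most $cBK$. Then $\log|\mathcal B_\lambda|\le cBK\ell$. ∎

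The lower bound in (11) is valid everywhere, but its error is controlled only at the decisions in use. The next lemma shows that this suffices. Its proof is a one-sided form of chaining with brackets [17].

**Lemma 3** *Let $\sigma$ be a family of independent uniform signs indexed by slots, and let $O$ be an ordered set of slots. For $o=(i,l)\in O$, let $Q_o^+,Q_o^-\subseteq Z_i$ be nonempty sets that depend only on the signs of earlier slots of $O$. Let $\mu$, $\nu$ and $z_o\in Q_o^{\sigma_o}$ be arbitrary functions of $\sigma$. Suppose that $\nu_i$ is supported on $Z_i$ and that*

$$\nu_i\ge\frac tN\sum_{l:(i,l)\in O}\delta_{z_{il}}$$

*for a fixed $t\in(0,1]$. Then, for any fixed $\eta\in[0,1/2]$,*

$$\mathbb E\,\frac1N\sum_{o\in O}\Big[\Psi(z_o)-\max_{Q_o^{-\sigma_o}}\Psi\Big]\le\frac{c\kappa\epsilon_N}{\sqrt t}.\tag{12}$$

*Proof.* Put $\lambda_j=2^{2-j}$, and let $j^*\le c\kappa$ be the first index with $\lambda_{j^*}\le1/(mN)$. For $1\le j\le j^*$, choose $b_j,e_j$ by Lemma 2 at scale $\lambda_j$. Set $b_0=-2$ and $e_0=0$, which also satisfy (11). Define

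$$\phi_j(u)=u+\min\{\max\{-u,0\},\lambda_j\}.$$

This function is nondecreasing, 1-Lipschitz and zero on $[-\lambda_j,0]$. The flat part prevents nodes with negligible scores from contributing to the error. The difference $\phi_j-\phi_{j-1}$ is nondecreasing and at least $-\lambda_j$.

For a nonempty set $Q$, put

$$u_j(Q)=\max_{k\le j}\max_Qb_k,\qquad D_j(Q)=\phi_j(u_j(Q))-\phi_{j-1}(u_{j-1}(Q)).$$

Since $\phi_0(-2)=0$ and $b_k\le\Psi$,

$$D_j(Q)\ge-\lambda_j,\qquad\sum_{j=1}^{j^*}D_j(Q)\le\max_Q\Psi+\lambda_{j^*}.\tag{13}$$

Write $v_o=\Psi(z_o)$ and define the capped quantities

$$u_{jo}=\min\{v_o,u_j(Q_o^{\sigma_o})\},\qquad d_{jo}=\phi_j(u_{jo})-\phi_{j-1}(u_{j-1,o}).$$

We claim that $d_{jo}\le D_j(Q_o^{\sigma_o})$. Indeed,

$$d_{jo}=\big[\phi_j(u_{jo})-\phi_j(u_{j-1,o})\big]+(\phi_j-\phi_{j-1})(u_{j-1,o}).$$

The interval $[u_{j-1,o},u_{jo}]$ is either a point or a subinterval of its uncapped version. Removing the cap can therefore only increase the first term. It can only increase the second term because $\phi_j-\phi_{j-1}$ is nondecreasing.

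By (11), $v_o-e_j(z_o)-\lambda_j\le u_{jo}\le v_o$. Both $\phi_j(v_o)$ and $\phi_j(v_o-\lambda_j)$ lie within $\min\{|v_o|,\lambda_j\}$ of $v_o$. Hence

$$|\phi_j(u_{jo})-v_o|\le e_j(z_o)+\sqrt{\lambda_j|v_o|}.$$

Lemma 1 gives $\sum_i\int|\Psi|\,d\nu_i\le8A$. Using (11) and the lower bound on $\nu_i$, we obtain

$$\frac1N\sum_o|\phi_j(u_{jo})-v_o|^2\le\frac{cA\lambda_j}t,\qquad\frac1N\sum_od_{jo}^2\le\frac{cA\lambda_j}t.\tag{14}$$

We next compare the two sides at one scale $j\ge1$. For $|x|,|y|\le1/20$, the inequality $e^u\le1+u+u^2$ on $[-1,1]$ gives

$$e^{x-10x^2-y}+e^{y-10y^2-x}\le2-10(x^2+y^2)+\tfrac{13}2(x^2+y^2)\le2.\tag{15}$$

Take $0<\theta\le1/(20\lambda_j)$ and put $x_o^\pm=\min\{\theta D_j(Q_o^\pm),1/20\}$. By (13), $|x_o^\pm|\le1/20$. The function $u-10u^2$ increases up to its maximum at $1/20$. The claim above therefore gives

$$\sum_o\big[\theta d_{jo}-10\theta^2d_{jo}^2-\theta D_j(Q_o^{-\sigma_o})\big]\le W:=\sum_o\big[x_o^{\sigma_o}-10(x_o^{\sigma_o})^2-x_o^{-\sigma_o}\big].$$

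For each *fixed* choice of $(b_1,\dots,b_j)$, the numbers $x_o^\pm$ depend only on earlier signs. Successive conditioning and (15) give $\mathbb Ee^W\le1$. By Jensen's inequality, the expected maximum of $W$ over all choices is at most

$$\sum_{k=1}^j\log|\mathcal B_{\lambda_k}|\le cB\ell^2/\lambda_j.$$

This also bounds $\mathbb EW$ for our choice, which depends on $\sigma$. Together with (14), it yields

$$\mathbb E\,\frac1N\sum_o\big[d_{jo}-D_j(Q_o^{-\sigma_o})\big]\le\frac{cA\theta\lambda_j}t+\frac{cB\ell^2}{N\theta\lambda_j}.$$

Choose $\theta\lambda_j=\epsilon_N\sqrt t/(20A)\le1/20$. The right side is then at most $c\epsilon_N/\sqrt t$.

Finally, sum over $j$. We have $\sum_jd_{jo}=\phi_{j^*}(u_{j^*o})$. By (13), (14) and Cauchy–Schwarz, the remaining error in (12) is at most

$$m\lambda_{j^*}+\sqrt{cmA\lambda_{j^*}/t}\le c\epsilon_N/\sqrt t.\qquad∎$$

We apply Lemma 3 twice. Let $\nu^{\rm end}$ be the measures at the end of Algorithm 1.

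**Lemma 4** *Let the plan depend arbitrarily on both batches and on auxiliary randomness, but not on the visiting order. Then*

$$\mathbb E\max_r\big[\hat J_r(\mathbf p)-J_r(\nu^{\rm end})\big]\le c\kappa^2\epsilon_N.$$

*Proof.* The potential

$$U=\frac1{\eta N}\log\sum_r\exp\big(\eta N(y_r-J_r(\nu))\big)$$

dominates $\max_r[y_r-J_r(\nu)]$ and starts at $2\log(d+1)/\sqrt N\le2\epsilon_N$. Replacing an atom $z$ of $\nu_i$ by $\tilde z$ changes $J_r$ by exactly $[\Phi_{ir}(\tilde z)-\Phi_{ir}(z)]/N$. Using $e^u\le1+u+u^2$ and $\log(1+u)\le u$, the increase in $U$ is at most

$$\frac1N\Big[\Psi_i(z)-\Psi_i(\tilde z)+4\eta\sum_r\mu_r\Phi_{ir}(z)^2\Big].\tag{16}$$

Generate the batches by drawing independent $h_{il}^+,h_{il}^-\sim\mathcal H_{il}$ and uniform signs, and setting $h_{il}=h_{il}^{\sigma_{il}}$ and $\tilde h_{il}=h_{il}^{-\sigma_{il}}$. At a given step, condition on all $h_{il}^\pm$, on the auxiliary randomness, and on the list of slots already visited. The signs remain independent and uniform, and the state of the algorithm is a function of them.

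Let $O$ be the unvisited slots and $z_o$ their planned atoms. Take $Q_o^\pm=\{h_o^\pm\}\times[q]$ and $Z_i=\{h_{il}^\pm:l\in[N]\}\times[q]$. The next slot $o$ is uniform on $O$, and Step 5 gives $\Psi(\tilde z)=\max_{Q_o^{-\sigma_o}}\Psi$. Lemma 3 with $t=1$ and the last inequality in (10) bound the expectation of (16) by $(c\kappa\epsilon_N+\eta)/|O|$. Sum over $|O|=1,\dots,mN$. ∎

It remains to pass from the second batch to unseen states. Given the stored rules, let $\bar\nu_i$ be the average over $l$ of the law of $(h,a_{il}(h))$ with $h\sim\mathcal H_{il}$. We will use the following consequence of multilinearity. If $\nu^t=t\nu^1+(1-t)\nu^0$ and $\Phi^t$ is computed at $\nu^t$, then

$$J_r(\nu^1)-J_r(\nu^0)=\int_0^1\sum_i\int\Phi_{ir}^t\,d(\nu_i^1-\nu_i^0)\,dt.\tag{17}$$

**Lemma 5** *If the plan depends only on the first batch and on independent auxiliary randomness, then*

$$\mathbb E\max_r\big[J_r(\nu^{\rm end})-J_r(\bar\nu)\big]\le c\kappa\epsilon_N.$$

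*Proof.* Condition on the first batch, the plan and the visiting order. Let $r^*$ attain the maximum. Draw an independent third batch $h'_{il}\sim\mathcal H_{il}$, and let $\nu'_i$ be the empirical measure of the pairs $(h'_{il},a_{il}(h'_{il}))$. Given the second batch, independence across nodes shows that $\mathbf J(\nu')$ has mean $\mathbf J(\bar\nu)$. It is therefore enough to bound $\mathbb E[J_{r^*}(\nu^{\rm end})-J_{r^*}(\nu')]$.

Write $\tilde h_o=h_o^{\sigma_o}$ and $h'_o=h_o^{-\sigma_o}$, condition on all $h_o^\pm$, and define $Z_i$ as before. Let $O$ contain all slots in visiting order, and take the singletons

$$Q_o^\pm=\{(h_o^\pm,a_o(h_o^\pm))\}.$$

The rule $a_o$ is fixed before $\tilde h_o$ is used, so these sets depend only on earlier signs. Apply (17) with $\nu^1=\nu^{\rm end}$ and $\nu^0=\nu'$. Since $\nu^t\ge t\nu^{\rm end}$, Lemma 3 applies with $\eta=0$ and $\mu$ concentrated on $r^*$. It bounds the expected integrand by $c\kappa\epsilon_N/\sqrt t$, and integration completes the proof. ∎

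We can now state the main results. For a sufficiently large absolute constant $c_0$, define

$$V_N:=c_0\,(1+\Lambda)\,\frac{\tau^{3/4}\log\big(2dqmN(1+\Lambda)\big)\log^2(2mN)}{\sqrt N}.\tag{18}$$

**Theorem 1** *Suppose Assumptions 1 and 2 hold and $\mathcal H_{il}=\mathcal H_i$ for all slots. For any plan computed from the first batch, the output of Algorithm 1 satisfies*

$$\mathbb E\max_r\big[\hat J_r(\mathbf p)-J_r(\mathcal H,\pi)\big]\le V_N.\tag{19}$$

*Moreover, $\mathbb E\sup_\mu|\hat L(\mu)-L(\mu)|\le2V_N$.*

*Proof.* Here $\mathbf J(\bar\nu)=\mathbf J(\mathcal H,\pi)$. Since $AB\le(1+\Lambda)^2\tau^{3/2}$, Lemmas 4 and 5 give (19).

Choose $\mu$ to maximize $\hat L-L$, and choose a plan attaining $\hat L(\mu)$. Since $L(\mu)\ge\mu^T\mathbf J(\mathcal H,\pi)$, inequality (19) gives $\mathbb E\sup_\mu(\hat L-L)_+\le V_N$.

For the other direction, let $\tilde L$ be the empirical dual function of the second batch. Restricting a fixed policy to the sample shows that $L\le\mathbb E\hat L$. Jensen's inequality then gives

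$$\mathbb E\sup_\mu(L-\tilde L)_+\le\mathbb E\sup_\mu(\hat L-\tilde L)_+.$$

Choose $\mu$ to maximize $\hat L-\tilde L$, and again choose a plan attaining $\hat L(\mu)$. The measures $\nu^{\rm end}$ come from a plan on the second batch, so $\tilde L(\mu)\ge\mu^T\mathbf J(\nu^{\rm end})$. Lemma 4 bounds the right side by $V_N$. Finally, $\tilde L$ and $\hat L$ have the same law. ∎

For tracking, suppose that each node draws $2n$ samples per epoch and splits them equally between the batches. At epoch $k\ge M$, use the last $M$ epochs, so that $N=nM$. Solve (5) on the first batch with

$$\epsilon_0=\sqrt{\ell/N}+D,\qquad D=8A(M-1)\Delta.$$

Run Algorithm 1 on each plan in the support of $\omega$, and share time among the resulting policies according to $\omega$. Call this schedule $\Pi_k$. If (5) is infeasible, use any schedule.

**Theorem 2** *Under Assumptions 1–3, the gap for the current channel $\mathcal H^k$ satisfies*

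$$\mathbb E\operatorname{gap}(\Pi_k)\le2V_{nM}+16(\sqrt\tau+\Lambda)(M-1)\Delta.\tag{20}$$

*Proof.* We first show that, for any two families of probability measures,

$$e^{-\beta}\nu_i^0\le\nu_i^1\le e^\beta\nu_i^0\ \text{ for all }i\quad\Longrightarrow\quad\|\mathbf J(\nu^1)-\mathbf J(\nu^0)\|_\infty\le8A\beta.\tag{21}$$

This is trivial for $\beta>1$. Otherwise $|\nu_i^1-\nu_i^0|\le(e^\beta-1)\nu_i^t\le2\beta\nu_i^t$, and (21) follows from (17) and (10). Every $\mathcal H_{il}$ in the window is within a factor $e^{(M-1)\Delta}$ of $\mathcal H_i^k$.

Let $(\Pi^*,\mathbf y^*)$ solve (1) at epoch $k$. Let $\bar{\mathbf F}(h)$ be the performance of $\Pi^*$ at state vector $h$, averaged over its randomization. The vector

$$\mathbf u=N^{-m}\sum_{l_1,\dots,l_m}\bar{\mathbf F}(h_{1l_1},\dots,h_{ml_m})$$

is a convex combination of the vectors $\hat{\mathbf J}(\mathbf p)$. Following Hoeffding [18], write it as the average, over cyclic shifts $s_1,\dots,s_m$, of

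$$\frac1N\sum_l\bar{\mathbf F}(h_{1,l+s_1},\dots,h_{m,l+s_m}).$$

For each shift the $N$ terms are independent. By (21), each has mean at least $\mathbf y^*-D\mathbf 1$. Jensen's inequality and Hoeffding's lemma give $\mathbb Ee^{\theta(y_r^*-D-u_r)}\le e^{\theta^2/(8N)}$ for $\theta>0$. Hence $\mathbf y^*$ is feasible for (5), except with probability $de^{-2\ell}\le1/N$.

When $\mathbf y^*$ is feasible, the solution of (5) has utility at least $C^*$. Writing $\pi^{\mathbf p}$ for the policy obtained from $\mathbf p$, we then have

$$\operatorname{gap}(\Pi_k)\le\epsilon_0+\sum_{\mathbf p}\omega(\mathbf p)\max_r\big[\hat J_r(\mathbf p)-J_r(\mathcal H^k,\pi^{\mathbf p})\big].$$

Apply Lemmas 4 and 5 to a plan drawn from $\omega$. By (21), $\mathbf J(\bar\nu)$ is within $D$ of $\mathbf J(\mathcal H^k,\pi^{\mathbf p})$. The sum is nonnegative and has expectation at most $V_N+D$. Adding $\epsilon_0$ and the failure probability proves (20). ∎

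Taking $M=1$ gives the stationary guarantee $\mathbb E\operatorname{gap}\le2V_N$. For the interference network (3), this is $O(\log^3(qmN)/\sqrt N)$. Thus $O(\epsilon^{-2}\log^6(mq/\epsilon))$ samples per node suffice for error $\epsilon\le1$.

For $\Delta>0$, define

$$v=\frac{\tau^{3/4}\log q}{\sqrt n},\qquad M=\Big\lceil\Big(\frac v{\sqrt\tau\,\Delta}\Big)^{2/3}\Big\rceil,\qquad\mathcal E=\min\Big\{1,\ v,\ \Big(\frac{\tau^2\Delta\log^2q}n\Big)^{1/3}\Big\}.\tag{22}$$

Both $v/\sqrt M$ and $\sqrt\tau(M-1)\Delta$ are at most $\min\{v,(v^2\sqrt\tau\Delta)^{1/3}\}$. For fixed $\Lambda$, Theorem 2 therefore gives

$$\mathbb E\operatorname{gap}(\Pi_k)=O\big(\mathcal E\log^3(2dmnM)\big)\qquad\text{at every epoch }k\ge M.$$

## 5. LOWER BOUNDS

The following bounds apply to every learner, regardless of its computational power.

**Theorem 3** *Let either $2\le\tau\le m$ and $q\ge2$, or $\tau=1$ and $q=2$. There is a problem satisfying Assumption 2 with $\Lambda=0$ for which every learner obeys the following bounds.*

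*(i) With $2N$ samples per node, its expected gap is at least $c\min\{1,\tau^{3/4}\log q/\sqrt N\}$ for some stationary independent channels.*

*(ii) With $2n$ samples per node per epoch, and for any given epoch $k$ and $\Delta>0$, its expected gap at epoch $k$ is at least $c\,\mathcal E$ for some independent channels satisfying Assumption 3.*

*For $\tau=1$ and $q=2$, the problem is an instance of (3).*

For $\tau\ge2$ the instance is combinatorial and is not meant as a physical channel. Its consistency test adapts the Merlin–Arthur protocol for indexing [19]. We run the test with probability of order $\tau^{-1/2}$, which just offsets what one node could gain by deviating.

*Proof.* First let $\tau\ge2$. Put $u=\lfloor\tau/2\rfloor$, $b=\lfloor\log_2q\rfloor$, $K=\lceil\sqrt u\rceil$ and $\varphi=1/(3K)$. Map the power indices onto $\mathbb F_2^b$. Only $u$ pairs of nodes affect the payoff.

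In each pair, the first node observes $(j,f,g,y)\in[K]\times[b]\times[b]\times\{\pm1\}$ and chooses $a\in\mathbb F_2^b$. The second observes a uniform $(j',w)\in[K]\times\mathbb F_2^b$ and chooses $a'\in\mathbb F_2^b$. The pair *fails* if $j=j'$ and $\langle a,w\rangle\ne a'_f$. Its score is $s=(-1)^{a_g}y$. The objective is to maximize the expectation of

$$F=\mathbb 1\{\text{no pair fails}\}\Big(\frac34+\frac14\sin\Big(\varphi\sum_{i=1}^us_i\Big)\Big).$$

Each pair has its own $Kb^2$ independent uniform hidden signs $\theta_{jfg}$. The triple $(j,f,g)$ is uniform, and $\mathbb E[y\mid j,f,g]=\delta\theta_{jfg}$, where

$$0<\delta\le\min\Big\{\frac1{2\sqrt u},\ \frac b4\sqrt{\frac KN}\Big\}.\tag{23}$$

*The optimal value.* Knowing the signs, choose $a(j,f)$ so that $(-1)^{a(j,f)_g}=\theta_{jfg}$, and let $a'_f=\langle a(j',f),w\rangle$. No pair fails, and every score has mean $\delta$. The value is

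$$\frac34+\frac14\operatorname{Im}(\cos\varphi+\mathrm i\,\delta\sin\varphi)^u.$$

The complex power has modulus at least $1-u\varphi^2/2\ge17/18$. Its argument lies between $u\delta\varphi$ and $2u\delta\varphi\le1/3$. Hence

$$C^*\ge\frac34+\frac{u\delta\varphi}5.\tag{24}$$

*The learner's value.* Given the samples, the hidden signs remain independent. The posterior expected value of a policy is therefore its value on independent channels with biases $\delta\bar\theta_{jfg}$, where $\bar\theta$ is the posterior mean. By linearity, it suffices to bound this value for deterministic policies.

For pair $i$, let $\alpha_i$ be the probability of not failing, and let $\beta_i=\mathbb E[s_i\mathbb 1\{\text{pair }i\text{ does not fail}\}]$. Let $\varepsilon_i$ be the average of $\delta|\bar\theta_{jfg}|$ over its triples.

Fix $(j,f,g)$. If the first node uses the same action for both values of $y$, its conditional mean score has absolute value at most $\delta|\bar\theta_{jfg}|$. Otherwise its two actions have different inner products with half of the vectors $w$. Each value of $y$ has probability at least $1/4$, so the conditional failure probability is then at least $1/(8K)$. It follows that

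$$|\beta_i|\le|\mathbb Es_i|+(1-\alpha_i)\le\varepsilon_i+9K(1-\alpha_i).$$

Put $\chi_i=\alpha_i\cos\varphi+\mathrm i\,\beta_i\sin\varphi$, so that $|\chi_i|\le\alpha_i$. The value of the policy is $\frac34\prod_i\alpha_i+\frac14\operatorname{Im}\prod_i\chi_i$. Since $|\operatorname{Im}\prod_i\chi_i|\le\sum_i|\operatorname{Im}\chi_i|\prod_{i'\ne i}|\chi_{i'}|$, this value is at most

$$\frac34\Big[\prod_i\alpha_i+\sum_i(1-\alpha_i)\prod_{i'\ne i}\alpha_{i'}\Big]+\frac\varphi4\sum_i\varepsilon_i\le\frac34+\frac\varphi4\sum_i\varepsilon_i.$$

The last step holds because the bracket is the probability of at most one failure.

Changing one hidden sign changes the law of one sample by Kullback–Leibler divergence at most $4\delta^2/(Kb^2)$. The quantity $\mathbb E|\bar\theta_{jfg}|$ is the total variation distance between the data laws under the two values of that sign. Convexity, Pinsker's inequality and (23) give

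$$\mathbb E|\bar\theta_{jfg}|\le2\delta\sqrt{N/(Kb^2)}\le\tfrac12.$$

The learner's expected value is thus at most $3/4+u\delta\varphi/8$. By (24), its expected gap is at least $c\sqrt\tau\,\delta$ for some choice of signs. The largest $\delta$ allowed by (23) proves (i).

*Drifting channels.* Take $M$ from (22). At epoch $t\le k$, replace $\delta$ by $\delta\max\{0,1-(k-t)/M\}$, and hold the laws fixed afterward. Assumption 3 holds if $\delta\le M\Delta/2$. At most $2nM$ samples per node carry information, and each has bias at most $\delta$. The preceding argument with $N=nM$ gives an expected gap of at least

$$c\min\{1,\ v/\sqrt M,\ \sqrt\tau M\Delta\}\ge c\,\mathcal E.$$

*The case $\tau=1$, $q=2$.* In (3), take power levels 0 and 1, and let all gains vanish except $h_1^1$. This gain equals $e^R-1$ with probability $(1\pm\delta)/2$ and is zero otherwise, where $\delta\le1/(4\sqrt N)$. Set $C=0$ and $G(\mathbf y)=\min\{y_1-1/4,\ y_{m+1}-3/4\}$. Both problems are feasible.

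A schedule that transmits with probability $x$ in the nonzero state has gap at least $|(1\pm\delta)x/2-1/4|$. Its two gaps sum to at least $\max\{\delta x,|x-1/2|\}\ge\delta/4$. The two data laws are within total variation distance $1/2$, so one of the expected gaps is at least $\delta/16$. This proves (i), and the same linear ramp proves (ii). ∎

A linear ramp and a cube-root rate also appear in classification under drift [20].

## 6. CONCLUSION

For independently fading transmitters that observe their outgoing gains, optimal decentralized allocations with capped Shannon rates can be learned to additive accuracy from a number of samples polylogarithmic in the network size. One pass of priced best responses realizes the empirical performance of any plan, in all constraints at once, up to the statistical accuracy (18). In the wider model (7) with a fixed Lipschitz constant, the number $\tau$ of arbitrarily coupled nodes determines the minimax learning and tracking rates up to logarithmic factors.

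These guarantees are statistical. Algorithm 1 assumes that empirical expectations can be evaluated, and the tracking window uses a known drift bound. Global optimality also requires solving (5), which contains NP-hard power control problems even for deterministic channels [21]. If a heuristic is used instead, Theorem 1 still carries its empirical performance over to a stationary channel.
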